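# Short Proofs of the Initialization and Curing Theorems for Polya Contagion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrington, Alajaji and Gharesifard proved three theorems on resource allocation for the infinite-memory Polya contagion process on a finite, connected, undirected network. We give short, self-contained proofs of all three. The first states that, for reinforcement parameters fixed in advance, initial resources can be moved at no loss from a node to any node whose closed neighbourhood contains its own. We prove it by conditioning on the first draw, with no coupling. The second states that, for a symmetric infection initialization, symmetrizing the curing initialization does not increase the infection rate at time one. We prove it by one use of convexity. The third states that the one-step game on the expected network exposure has a Nash equilibrium that spends both budgets. We obtain it by minimizing a potential of Brown–von Neumann type, without quoting a minimax, fixed point or separation theorem. As a by-product, the second theorem extends to all times when the red and black reinforcements are equal and symmetric, but can fail at time two when they are unequal.

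**Index Terms.** Polya urns on networks; resource allocation; stochastic monotonicity; graph automorphisms; zero-sum games.

## I. Introduction

A basic question about an epidemic on a network is where a limited supply of treatment should be placed. We consider it for the Polya network contagion process of Hayhoe, Alajaji and Gharesifard [1]. In this model each node holds an urn of red (infection) and black (health) balls, reinforced as in the classical Polya scheme [2]. A node samples from the pooled urns of its neighbourhood, so that infection both persists in time and travels along edges.

Curing policies for this process were introduced in [3], and a game between a curing and an infecting player in [4]. Harrington, Alajaji and Gharesifard [5] studied this game together with the problem of placing the initial balls. Their paper contains three theorems. The outer node theorem underlies its allocation policies, the symmetry theorem complements it, and the equilibrium theorem is the one announced in its abstract. Since more than one of them can be regarded as the main result, we prove all three, using no result from [1], [3]–[5].

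The first two theorems concern initialization. The outer node theorem [5, Thm. 1] is derived there from three lemmas. These treat time one, compare draw histories that differ in one entry, and couple two entire processes through shared uniform variables (the authors credit T. Linder with shortening the last step). We regard the infection rate as a function of the initial state instead, and one short induction then replaces all three lemmas. The principle behind it, that a monotone Markov transition preserves monotone functions, is classical [6], [7]. The symmetry theorem [5, Thm. 2] is proved there by an induction on the size of an orbit and a computation with cycle lengths. We replace both with the standard device of averaging a convex function over a group; see, e.g., [8].

The equilibrium theorem [5, Thm. 3] first appeared in [4]. Its proof in [5] combines a convexity result from [3], a computation of gradients, and the convex-concave minimax theorem. The latter is commonly proved by fixed point, separation or level set arguments [9]–[11]. Our existence proof uses only Jensen's inequality and the fact that a continuous function on a compact set has a minimum. Its ideas have a long history. The deviation function is that of Nikaidô and Isoda [12]. The potential formed from squared positive parts is due to Brown and von Neumann [13], whose dynamics were extended to continuous strategy sets in [14]. The quadratic estimate is familiar from approachability and regret matching [15], [16]. The closest antecedent appears to be Nikaidô's method of proof for the minimax theorem [17], which draws on [12] and [13]. We claim no priority for the method as a proof of that theorem. Its role here is to make the whole proof of the equilibrium theorem short and elementary.

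Section II sets up the process through its one-step transition. Section III proves the two initialization theorems and addresses a conjecture from [5]. Section IV proves the equilibrium theorem, and Section V concludes.

## II. Polya Network Contagion

### A. Classical Polya Process

An urn holding $r$ red and $b$ black balls yields a red draw with probability

$$
\phi(r,b)=\frac{r}{r+b}=1-\frac{b}{r+b}, \tag{1}
$$

after which balls of the drawn colour are added. As in [5], ball counts may be any nonnegative reals with $r+b>0$. The function $1/s$ is decreasing and convex for $s>0$. The two expressions in (1) therefore show that $\phi$ is *nonincreasing and convex in $b$*, and *nondecreasing and concave in $r$*.

### B. Polya Network Contagion Process

Let $\mathcal G=(V,\mathcal E)$ be a connected undirected graph on $V=\{1,\dots,N\}$. Let $\mathcal N_i'$ consist of node $i$ and its neighbours, so that $j\in\mathcal N_i'$ if and only if $i\in\mathcal N_j'$. Node $i$ starts with $R_i\ge0$ red and $B_i\ge0$ black balls. The vectors $\mathbf R$ and $\mathbf B$ are the *infection* and *curing initializations*. The *super urn* of node $i$ pools the urns in $\mathcal N_i'$, so it starts with

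$$
\bar R_i=\sum_{j\in\mathcal N_i'}R_j \quad\text{red and}\quad \bar B_i=\sum_{j\in\mathcal N_i'}B_j \quad\text{black balls.}
$$

We keep the standing assumption of [5] that $\bar R_i+\bar B_i>0$ for all $i$.

At each time $n\ge1$, every node draws from its super urn, and the draws are independent given the past. A red draw at node $i$ is recorded as $Z_{i,n}=1$ and adds $\Delta_{r,i}(n)\ge0$ red balls to the urn of $i$. A black draw is recorded as $Z_{i,n}=0$ and adds $\Delta_{b,i}(n)\ge0$ black balls to it.

It suffices to track the *state* $w=(r_i,b_i)_{i\in V}$, which lists the red and black counts of the super urns. Put $p_i(w)=\phi(r_i,b_i)$. For $p\in[0,1]^N$, let $E_p$ denote expectation over a vector $Z\in\{0,1\}^N$ with independent entries and $P(Z_i=1)=p_i$. If the state just before time $n$ is $w$, the draws at time $n$ have this law with $p=p(w)$. The outcome $z$ leads to the state $w^z$ given by

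$$
r_i^z=r_i+\sum_{j\in\mathcal N_i'}z_j\,\Delta_{r,j}(n),\qquad
b_i^z=b_i+\sum_{j\in\mathcal N_i'}(1-z_j)\,\Delta_{b,j}(n). \tag{2}
$$

Let $W_n$ be the state after time $n$, and let $\mathcal F_n$ be the $\sigma$-algebra generated by the draws up to time $n$. The *average infection rate* and the *network exposure* are

$$
\tilde I_n=\frac1N\sum_{i=1}^N P(Z_{i,n}=1),\qquad
\tilde S_n=\frac1N\sum_{i=1}^N p_i(W_n).
$$

## III. Initialization Problems

In this section, as in [5, Sec. III], the parameters $\Delta_{r,i}(t)$ and $\Delta_{b,i}(t)$ are arbitrary nonnegative numbers fixed in advance.

**Problem 1 (Initialization Under a Budget [5]):** Given $n$, $\mathbf R$ and a budget $\mathcal B_b$, choose $\mathbf B$ with $\sum_iB_i\le\mathcal B_b$ so as to minimize $\tilde I_n$.

### A. Outer Node Allocation

For two states, write $w\preceq\hat w$ if $r_i\le\hat r_i$ and $b_i\ge\hat b_i$ for all $i$. Let $\tilde I_n(w)$ be the average infection rate of the process started from $w$.

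**Lemma 1:** For every $n\ge1$ and every fixed choice of the parameters, $w\preceq\hat w$ implies $\tilde I_n(w)\le\tilde I_n(\hat w)$.

*Proof:* Put $p=p(w)$ and $\hat p=p(\hat w)$. By (1), $p_i\le\hat p_i$ for all $i$, which settles $n=1$.

Assume the lemma for $n$. Let $J$ be the function $\tilde I_n$ for the shifted parameters $\Delta_{r,i}(t+1)$, $\Delta_{b,i}(t+1)$, so that $J$ is nondecreasing for $\preceq$. Conditioning on the draws at time one gives

$$
\tilde I_{n+1}(w)=E_p\big[J(w^Z)\big]\le E_{\hat p}\big[J(w^Z)\big]\le E_{\hat p}\big[J(\hat w^Z)\big]=\tilde I_{n+1}(\hat w).
$$

For the first inequality, raise the entries $p_k$ to $\hat p_k$ one at a time. Raising $p_k$ only moves probability from each vector with $z_k=0$ to the same vector with $z_k=1$, and by (2) this change can only increase $w^z$ in the order $\preceq$. The second inequality holds because $w^z\preceq\hat w^z$ for every $z$, again by (2). ∎

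**Theorem 1 (Outer Nodes [5, Thm. 1]):** Let $i\ne j$ satisfy $\mathcal N_i'\subseteq\mathcal N_j'$, and let $n\ge1$. Moving the initial black balls of $i$ to $j$ does not increase $\tilde I_n$, and moving the initial red balls of $i$ to $j$ does not decrease it. Hence one may take $B_i=0$ when minimizing $\tilde I_n$ over $\mathbf B$ under a budget, and $R_i=0$ when maximizing it over $\mathbf R$.

*Proof:* A ball at node $i$ belongs to exactly the super urns indexed by $\mathcal N_i'$. After its move to $j$ it still belongs to all of them. Thus no super urn count of the moved colour decreases, while the other colour and the total expenditure are unchanged. Apply Lemma 1. ∎

A node is called *outer* if its set $\mathcal N_i'$ is strictly contained in another such set. All outer nodes can be emptied simultaneously: send the balls of each one to a node whose closed neighbourhood contains its own and is maximal under inclusion.

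### B. Symmetry

An automorphism of $\mathcal G$ is a permutation $\gamma$ of $V$ with $\gamma(\mathcal N_i')=\mathcal N_{\gamma(i)}'$ for all $i$. The next statement contains [5, Thm. 2], which is the case of a cyclic group that leaves $\mathbf R$ itself invariant.

**Theorem 2 (Symmetry):** Let $\Gamma$ be a group of automorphisms of $\mathcal G$ such that $\bar R_{\gamma(i)}=\bar R_i$ for all $\gamma\in\Gamma$ and $i\in V$. Define $B_i^*=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}B_{\gamma(i)}$. Then $\tilde I_1(\mathbf B^*)\le\tilde I_1(\mathbf B)$.

*Proof:* By (1), $\tilde I_1(\mathbf B)=\frac1N\sum_i\phi(\bar R_i,\bar B_i)$ is convex in $\mathbf B$. Replacing $\mathbf B$ by $\mathbf B^\gamma=(B_{\gamma(i)})_{i\in V}$ turns the $i$th term into $\phi(\bar R_{\gamma(i)},\bar B_{\gamma(i)})$, so it only permutes the terms. Since $\mathbf B^*$ is the average of the vectors $\mathbf B^\gamma$,

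$$
\tilde I_1(\mathbf B^*)\le\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\tilde I_1(\mathbf B^\gamma)=\tilde I_1(\mathbf B). \tag{3}
$$

∎

It is conjectured in [5, Sec. III-B] that, for $\Gamma=\mathrm{Aut}(\mathcal G)$, the same inequality holds at every time. The answer depends on the reinforcement parameters. The following by-product is not used elsewhere in the paper.

**Proposition 1 (Later Times):** Consider the setting of Theorem 2.

(a) If $\Delta_{r,i}(t)=\Delta_{b,i}(t)=\Delta_i(t)$ and $\Delta_{\gamma(i)}(t)=\Delta_i(t)$ for all $i$, $t$ and $\gamma\in\Gamma$, then $\tilde I_n(\mathbf B^*)\le\tilde I_n(\mathbf B)$ for every $n$.

(b) With unequal red and black parameters, the inequality can fail for $n=2$ and $\Gamma=\mathrm{Aut}(\mathcal G)$, even if the parameters depend on neither the node nor the time.

*Proof:* (a) The total count of each super urn is now deterministic, so $m_{i,n}=P(Z_{i,n}=1)$ satisfies

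$$
m_{i,n}=\frac{\bar R_i+\sum_{t<n}\sum_{j\in\mathcal N_i'}\Delta_j(t)\,m_{j,t}}{\bar R_i+\bar B_i+\sum_{t<n}\sum_{j\in\mathcal N_i'}\Delta_j(t)}.
$$

By induction, $m_{i,n}$ is a nonnegative linear combination of functions $1/(\ell_1\cdots\ell_k)=\exp(-\sum_s\log\ell_s)$, where each $\ell_s$ is a positive affine function of $\mathbf B$. Such functions are convex, and hence so is $\tilde I_n$. Relabelling the nodes gives $\tilde I_n(\mathbf B^\gamma)=\tilde I_n(\mathbf B)$, so (3) holds for $\tilde I_n$.

(b) Take the cycle on five nodes, with $R_i=1$, $\Delta_{b,i}(t)=0$ and $\Delta_{r,i}(t)=L$. Put $q_i=\bar B_i/(3+\bar B_i)$. As $L\to\infty$,

$$
P(Z_{i,2}=0)=E\left[\frac{\bar B_i}{3+\bar B_i+L\sum_{j\in\mathcal N_i'}Z_{j,1}}\right]\longrightarrow q_i\prod_{j\in\mathcal N_i'}q_j .
$$

For $\mathbf B=(1,0,0,0,0)$, this limit is $4^{-4}$ at node 1 and zero elsewhere, so $1-\tilde I_2(\mathbf B)\to1/1280$. For $\mathbf B^*=(\frac15,\dots,\frac15)$, every $q_i$ equals $\frac16$, so $1-\tilde I_2(\mathbf B^*)\to1/1296$. Therefore $\tilde I_2(\mathbf B^*)>\tilde I_2(\mathbf B)$ for all large $L$. ∎

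## IV. Curing-Infection Problems

Fix a time $n\ge1$, budgets $\mathcal B_b,\mathcal B_r\ge0$, and a history up to time $n-1$ that ends in the state $w$. Before the next draws, player one chooses $\mathbf x=(\Delta_{b,i}(n))_{i\in V}$ and player two chooses $\mathbf y=(\Delta_{r,i}(n))_{i\in V}$. Their strategy sets are the compact convex sets

$$
\mathcal X=\Big\{\mathbf x\in\mathbb R_{\ge0}^N:\sum_ix_i\le\mathcal B_b\Big\},\qquad
\mathcal Y=\Big\{\mathbf y\in\mathbb R_{\ge0}^N:\sum_iy_i\le\mathcal B_r\Big\}.
$$

Player one minimizes, and player two maximizes, the expected network exposure

$$
F(\mathbf x,\mathbf y)=E[\tilde S_n\mid\mathcal F_{n-1}]=\frac1N\sum_{i=1}^NE_{p(w)}\big[\phi(r_i^Z,b_i^Z)\big]. \tag{4}
$$

A pair $(\mathbf x,\mathbf y)\in\mathcal X\times\mathcal Y$ is a *Nash equilibrium* if

$$
F(\mathbf x,\mathbf y')\le F(\mathbf x,\mathbf y)\le F(\mathbf x',\mathbf y)\qquad\text{for all }\mathbf x'\in\mathcal X,\ \mathbf y'\in\mathcal Y. \tag{5}
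$$

The convexity properties established in [3] and [5, Prop. 2] can be read directly from (4).

**Proposition 2 (Shape of the Payoff):** The function $F$ is continuous, takes values in $[0,1]$, is convex in $\mathbf x$, and is concave in $\mathbf y$.

*Proof:* By (2), $b_i^z$ is an affine function of $\mathbf x$ alone, $r_i^z$ is an affine function of $\mathbf y$ alone, and their sum is positive. By (1), each $\phi(r_i^z,b_i^z)$ has the four stated properties. The function $F$ is an average of these terms, with weights that do not depend on $(\mathbf x,\mathbf y)$. ∎

**Theorem 3 (Nash Equilibrium [5, Thm. 3]):** For any initialization with nonempty super urns, any time $n$ and any history, the game has a Nash equilibrium satisfying

$$
\sum_ix_i=\mathcal B_b\qquad\text{and}\qquad\sum_iy_i=\mathcal B_r. \tag{6}
$$

If the network contains balls of both colours, then every Nash equilibrium satisfies (6).

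*Proof: Existence.* For $u=(\mathbf x,\mathbf y)$ and $v=(\mathbf x',\mathbf y')$ in $K=\mathcal X\times\mathcal Y$, put

$$
H(u,v)=F(\mathbf x,\mathbf y')-F(\mathbf x',\mathbf y).
$$

By Proposition 2, $H$ is continuous, convex in $u$ and concave in $v$, with $|H|\le1$ and $H(v,v)=0$. Let $\mu$ be the uniform probability measure on $K$ (a factor with zero budget is a single point), and write $a^+=\max(a,0)$. Choose $u\in K$ to minimize the continuous function

$$
\Phi(u)=\int_K\big(H(u,v)^+\big)^2\,d\mu(v),
$$

and set $g=H(u,\cdot)^+$.

Suppose that $\Phi(u)>0$. Then the centre of mass $\bar v=\int v\,g(v)\,d\mu\big/\!\int g\,d\mu$ is defined and lies in $K$. The function $h=H(\bar v,\cdot)$ is concave, so Jensen's inequality gives

$$
\int gh\,d\mu\le h(\bar v)\int g\,d\mu=0. \tag{7}
$$

For $0<\lambda<1$, put $u_\lambda=(1-\lambda)u+\lambda\bar v$. Convexity gives $H(u_\lambda,\cdot)\le(1-\lambda)g+\lambda h$. Since $a\le c$ implies $(a^+)^2\le c^2$,

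$$
\Phi(u)\le\Phi(u_\lambda)\le\int\big((1-\lambda)g+\lambda h\big)^2d\mu\le(1-\lambda)\Phi(u)+\lambda^2,
$$

where the last step uses $(1-\lambda)^2\le1-\lambda$, (7) and $|h|\le1$. Thus $\Phi(u)\le\lambda$ for every $\lambda\in(0,1)$, a contradiction.

Hence $\Phi(u)=0$, and by continuity $H(u,v)\le0$ for all $v\in K$. The choices $v=(\mathbf x,\mathbf y')$ and $v=(\mathbf x',\mathbf y)$ give the two inequalities in (5).

*Budgets.* If only one colour is present, then $F$ is constant, and any pair satisfying (6) is an equilibrium. Otherwise the sets $\{i:r_i>0\}$ and $\{j:b_j>0\}$ are nonempty and cover the connected graph. So there are nodes $i$ and $j$, equal or adjacent, with $r_i>0$ and $b_j>0$.

Increasing $x_j$ raises no term of (4). It strictly lowers $\phi(r_i^Z,b_i^Z)$ on the event $\{Z_j=0\}$ because $r_i>0$, and this event has positive probability because $b_j>0$. Hence $F$ is strictly decreasing in $x_j$. Exchanging the colours shows that $F$ is strictly increasing in $y_i$. A player with unspent budget can therefore improve strictly, so every equilibrium satisfies (6). ∎

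The budget assertion in [5, Thm. 3] is worded for "the" equilibrium. Read as a claim about some equilibrium, it always holds. Read as a claim about every equilibrium, it must exclude networks with a single colour, where spending nothing is also an equilibrium. Theorem 3 shows that no other exception occurs.

No separation theorem is hidden in (7). For a continuous concave function on $K$, the integral form of Jensen's inequality is the limit of the finite form along Riemann sums.

## V. Conclusion

We derived the three theorems of [5] from the transition rule (2) and the shape of the ratio $r/(r+b)$. Monotonicity of this ratio survives conditioning on the first draw, which gives the outer node theorem. Its convexity gives the symmetry theorem at time one. Its convexity and concavity together force a minimizer of $\Phi$ to be an equilibrium of the one-step game. Proposition 1 leaves open which unequal reinforcement parameters preserve the symmetry inequality at later times.

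## References

[1] M. Hayhoe, F. Alajaji, and B. Gharesifard, "A Polya contagion model for networks," *IEEE Trans. Control Netw. Syst.*, vol. 5, pp. 1998–2010, 2018.

[2] F. Eggenberger and G. Pólya, "Über die Statistik verketteter Vorgänge," *Z. Angew. Math. Mech.*, vol. 3, pp. 279–289, 1923.

[3] M. Hayhoe, F. Alajaji, and B. Gharesifard, "Curing epidemics on networks using a Polya contagion model," arXiv:1711.03070, 2017.

[4] G. Harrington, F. Alajaji, and B. Gharesifard, "Infection-curing games over Polya contagion networks," arXiv:1907.10570, 2019.

[5] G. Harrington, F. Alajaji, and B. Gharesifard, "Initialization and curing policies for Polya contagion networks," arXiv:2008.01782, 2020.

[6] D. J. Daley, "Stochastically monotone Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 10, pp. 305–317, 1968.

[7] T. Kamae, U. Krengel, and G. L. O'Brien, "Stochastic inequalities on partially ordered spaces," *Ann. Probab.*, vol. 5, pp. 899–912, 1977.

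[8] K. Gatermann and P. A. Parrilo, "Symmetry groups, semidefinite programs, and sums of squares," *J. Pure Appl. Algebra*, vol. 192, pp. 95–128, 2004.

[9] N. X. D. Bao, B. S. Mordukhovich, and N. M. Nam, "Nash equilibrium and minimax theorems via variational tools of convex analysis," arXiv:2408.14433, 2024.

[10] J. M. Borwein and D. Zhuang, "On Fan's minimax theorem," *Math. Program.*, vol. 34, pp. 232–234, 1986.

[11] I. Joó, "A simple proof for von Neumann's minimax theorem," *Acta Sci. Math. (Szeged)*, vol. 42, pp. 91–94, 1980.

[12] H. Nikaidô and K. Isoda, "Note on non-cooperative convex games," *Pacific J. Math.*, vol. 5, pp. 807–815, 1955.

[13] G. W. Brown and J. von Neumann, "Solutions of games by differential equations," in *Contributions to the Theory of Games*, Ann. of Math. Studies, no. 24. Princeton Univ. Press, 1950, pp. 73–79.

[14] J. Hofbauer, J. Oechssler, and F. Riedel, "Brown–von Neumann–Nash dynamics: The continuous strategy case," *Games Econ. Behav.*, vol. 65, pp. 406–429, 2009.

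[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

[16] S. Hart and A. Mas-Colell, "A simple adaptive procedure leading to correlated equilibrium," *Econometrica*, vol. 68, pp. 1127–1150, 2000.

[17] H. Nikaidô, "On a method of proof for the minimax theorem," *Proc. Amer. Math. Soc.*, vol. 10, pp. 205–212, 1959.
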